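# Meta-Learning at the Oracle Risk from Adversarial Designs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When regression tasks in $\mathbb R^d$ share a $k$-dimensional linear representation, an oracle that knows the representation fits each task with total risk $\sigma^2k$. Efficient algorithms that approach this benchmark have needed regular covariates. We show that no regularity is needed. For every fixed $k$, we give a polynomial-time algorithm with average risk $\sigma^2(k+\epsilon)$ on adversarially chosen tasks and designs, even with only $k+1$ examples per task. The algorithm replaces the unknown subspace by a positive semidefinite matrix on an exterior power. This relaxation still defines a linear smoother with at most $k$ degrees of freedom on every design. At fixed task size and accuracy, the algorithm uses $\tilde O(d^k)$ tasks. We prove a matching $\tilde\Omega(d^k)$ statistical query lower bound, although $\tilde O(d)$ tasks suffice with unbounded computation. The method extends to covariates chosen adaptively within a task, which yields efficient lifelong learning of contextual bandits with adversarial contexts.

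## 1 Introduction

A shared linear representation is the basic model of learning from many small tasks. Each task is a linear regression in $\mathbb R^d$ with $m\ll d$ examples, and all regression vectors lie in one unknown subspace $U$ of dimension $k$. A learner who knew $U$ would have only $k$ parameters to fit per task.

Empirical risk minimization over $U$ has good statistical guarantees (Du et al., 2021), but it contains rank-$k$ matrix completion, which is NP-hard already for $k=3$ (Peeters, 1996). Efficient methods therefore restrict the covariates. They assume isotropy (Tripuraneni et al., 2021; Collins et al., 2021), bounded condition numbers (Niu et al., 2024), or at least $d$ examples per task, so that each task can be whitened (Zhang et al., 2024). The recent sharp analysis of Cai et al. (2026) names task-dependent covariances and non-Gaussian designs as remaining challenges. We study the strongest form of the corresponding prediction problem.

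*Can an efficient learner match the risk of an oracle that knows the representation, when the design of every task is arbitrary?*

We prove that it can, for every fixed rank. Arbitrary designs need not identify $U$, so we do not try to recover it. Instead we use the fact that the oracle's smoothing matrix is a ratio of two linear functions of $vv^\top$, where $v$ lists the $k\times k$ minors of a basis of $U$. We replace $vv^\top$ by an arbitrary positive semidefinite matrix $M$. Such an $M$ need not describe a subspace, or even a mixture of subspaces. Nevertheless, on every design it gives a smoother with eigenvalues in $[0,1]$ and trace at most $k$. The relaxation thus costs nothing in variance. Its bias can be driven to zero by an online update, analyzed with a log-determinant potential.

The relaxation has dimension about $d^k$, and our algorithm needs about that many tasks. A subspace has only $dk$ parameters, which raises a second question.

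*Does an efficient learner really need $d^k$ tasks?*

In the statistical query model it does, up to logarithmic factors. In summary:

- We give an algorithm that attains the oracle risk, including its leading constant, on adversarial tasks and designs. It needs no conditioning, incoherence or task diversity, and norm bounds enter only logarithmically (Section 2.1).
- We prove a statistical query lower bound with the same exponent $k$, and show that the obstruction is computational (Section 2.2).
- We handle covariates that depend on earlier labels of the same task, and obtain lifelong bandit regret that is logarithmic in $d$ (Section 3).

## 2 Technical Overview

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and use $\|\cdot\|$ for Euclidean and operator norms. Throughout, $1\le k\le d$, $R\ge2$, and
$$D=\binom{d+k}{k}\le(d+1)^k .$$
The letter $C$ denotes an absolute constant.

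**Definition 2.1 (Adversarial tasks).** An unknown $k$-dimensional subspace $U\subseteq\mathbb R^d$ is fixed. In round $t=1,\dots,T$, an adversary who knows $U$ and the past chooses $X_t\in\mathbb R^{m\times d}$ and $\theta_t\in U$ with $\|X_t\|\le R$ and $\|\theta_t\|\le\sigma R$. The learner sees $X_t$ and
$$y_t=\mu_t+\sigma\xi_t,\qquad \mu_t=X_t\theta_t,$$
and outputs an estimate $\hat\mu_t$. Conditionally on the past and on $(X_t,\theta_t)$, the noise satisfies
$$\mathbb E\xi_t=0,\qquad \mathbb E\xi_t\xi_t^\top=I,\qquad \mathbb E\|\xi_t\|^4\le\kappa m^2 .$$

Gaussian noise satisfies this with $\kappa=3$. The oracle projects $y_t$ onto $X_tU$. When that space has dimension $k$, its risk $\mathbb E\|\hat\mu_t-\mu_t\|^2$ is exactly $\sigma^2k$.

**Definition 2.2 (Exterior smoother).** For $X\in\mathbb R^{m\times d}$, let $K_X$ be the $\binom{m+k}{k}\times D$ matrix of all $k\times k$ minors of $\operatorname{diag}(X,I_k)$. For a vector $w$ indexed by $k$-subsets of $[m+k]$, let $\iota_iw$ be indexed by $(k-1)$-subsets, with
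$$(\iota_iw)_S=(-1)^{|\{j\in S:\,j<i\}|}\,w_{S\cup\{i\}}\ \text{ if } i\notin S,\qquad (\iota_iw)_S=0\ \text{ if } i\in S.$$
For a symmetric $D\times D$ matrix $M$, set
$$A_X=K_X^\top K_X,\qquad \Gamma_X(M)_{ij}=\operatorname{tr}\big(\iota_iK_XMK_X^\top\iota_j^\top\big)\quad(i,j\in[m]).$$
For $M\succeq0$ with $\langle A_X,M\rangle>0$, the *exterior smoother* is
$$P_M(X)=\Gamma_X(M)/\langle A_X,M\rangle .$$

For a symmetric $m\times m$ matrix $S$, let $\mathcal L_X(S)$ be the symmetric $D\times D$ matrix determined by
$$\langle\mathcal L_X(S),M\rangle=\langle A_X,M\rangle\operatorname{tr}S-\langle S,\Gamma_X(M)\rangle=\langle A_X,M\rangle\,\langle S,I-P_M(X)\rangle. \tag{1}$$

### 2.1 Polynomial-time learnability

> **Algorithm 1: Meta-learning with exterior smoothers**
>
> **Input:** rank $k$, noise level $\sigma$, parameter $H>2m$. Set $Q_1=I_D$. For $t=1,\dots,T$:
>
> 1. Compute $M_t=Q_t^{-1}$, $\;P_t=P_{M_t}(X_t)$ and $r_t=y_t^\top(I-P_t)y_t/\sigma^2$.
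> 2. Output $\hat\mu_t=P_ty_t$ if $r_t\le H$, and $\hat\mu_t=y_t$ otherwise.
> 3. Update
> $$Q_{t+1}=Q_t+I+\frac{\mathcal L_{X_t}(y_ty_t^\top/\sigma^2-I)}{H\,\langle A_{X_t},M_t\rangle}.$$

**Theorem 2.3 (Oracle risk on adversarial designs).** Let $\epsilon\in(0,1)$ and $H=3000\kappa m^2/\epsilon$. Algorithm 1 uses $(d+m)^{O(k)}$ arithmetic operations per task. If
$$T\ge C\kappa m^2kD\log(dRT)/\epsilon^2,$$
then against every adversary,
$$\frac1T\sum_{t=1}^T\mathbb E\|\hat\mu_t-\mu_t\|^2\le\sigma^2(k+\epsilon).$$

For i.i.d. tasks, freezing $Q_t$ at a uniformly random round gives the same expected risk on a fresh task. Knowledge of $\sigma$ can be removed at the cost of a factor $O(m\log R/\epsilon)$ in $T$ (Appendix E).

**Proof Idea.** Every exterior smoother satisfies $0\preceq P\preceq I$ and $\operatorname{tr}P\le k$. Hence $Py$ has risk at most $\sigma^2(k+b)$, where $b=\mu^\top(I-P)\mu/\sigma^2$.

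Ridge regression on the true representation is an exterior smoother with negligible bias. By (1), its parameter $M^\circ$ is nearly orthogonal to the expected update, whatever the denominator in step 3 is. So $\langle Q_t,M^\circ\rangle$ grows slowly. We can perturb $M^\circ$ to be positive definite, and then $\log\det Q_t=\tilde O(kD)$.

On the other hand, that denominator makes $\log\det Q_t$ increase by about $b/H$ in expectation, regardless of the scale of $X_t$. The average bias must therefore be small. Appendices A and B give the full proof.

The smoother also predicts unseen labels.

**Corollary 2.4 (Few-shot prediction).** In Theorem 2.3, suppose the adversary chooses $\theta_t$ together with an arbitrary distribution, from which the rows $x_{t,i}$ of $X_t$ are drawn i.i.d. Suppose $|\langle x_{t,i},\theta_t\rangle|\le Y$ and $\sigma\le Y$. Let $\hat y_t$ be $\sum_{j<m}(P_t)_{mj}y_{t,j}$ clipped to $[-Y,Y]$, which does not use the last label. Then
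$$\frac1T\sum_t\mathbb E\big(\hat y_t-\langle x_{t,m},\theta_t\rangle\big)^2\le Y^2\Big(\frac km+\sqrt\epsilon\Big).$$

Taking standard basis vectors as rows gives low-rank matrix completion in which each row has its own sampling distribution, possibly depending on its values. Taking $\theta_t$ from a set of $k$ vectors gives mixed linear regression in batches. The results also cover any representation that is linear in known features. For example, $k$ outputs of a multi-head linear attention layer of width $p$ are linear in at most $p^3$ cubic features (Yau et al., 2025).

### 2.2 Optimality of the number of tasks

A statistical query learner accesses a distribution over tasks $(X,y)$ through the oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017). Given a function with values in $[0,1]$ and mean $p$, the oracle returns $p$ up to an error of $\max\{1/n,\sqrt{p(1-p)/n}\}$. The parameter $n$ plays the role of the number of tasks.

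**Theorem 2.5 (Statistical query lower bound).** For each $k$ there is $c_k>0$ such that the following holds for all large $d$. There is a family of task distributions satisfying Definition 2.1, with $m=k+1$, Gaussian noise of known variance and $R=O_k(d^k)$. Suppose a learner makes $1\le q\le e^{c_kd}$ queries to $\mathrm{VSTAT}(n)$ and, for every member of the family, with probability at least $2/3$ outputs an estimator of risk at most $\sigma^2(k+\frac12)$. Then
$$n\ge c_k\big(d/\log(qd)\big)^k .$$

Algorithm 1 solves these instances with $O_k(d^k\log d)$ tasks.

**Proof Idea.** Read $\mu$ as the coefficient vector of a polynomial of degree $k$. We encode a vector $x$ in the design so that $\mu\in XU$ exactly when $\langle x,z\rangle$ is a root of this polynomial, for a hidden direction $z$. We take the polynomial close to the $k$th Hermite polynomial. By Gaussian quadrature, $\langle x,z\rangle$ then nearly matches $2k-1$ Gaussian moments even given $\mu$. A learner who cannot detect $z$ must estimate all $k+1$ coordinates of $\mu$. See Appendix C.

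**Proposition 2.6.** With unbounded computation, the conclusion of Theorem 2.3 can be attained with $T=dk\log R\cdot\operatorname{poly}(\kappa m/\epsilon)$.

## 3 Application to Adaptive Data and Lifelong Bandits

In interactive problems, a covariate depends on earlier labels of the same task. We model this as follows. Task $t$ begins with a choice of $\theta_t\in U$ with $\|\theta_t\|\le R$ and lasts $m$ steps. In step $i$:

1. The learner announces a predictor $\hat f_{t,i}:\mathbb R^d\to[-1,1]$.
2. A covariate with $\|x_{t,i}\|\le R$ is chosen, depending arbitrarily on everything so far.
3. A label $y_{t,i}\in[-1,1]$ is revealed, with conditional mean $\langle x_{t,i},\theta_t\rangle$ and known conditional variance $\sigma^2$.

**Theorem 3.1 (Adaptive covariates).** Let $\ell=k\log(dmR)+\log T$ and $T\ge Cm^3\ell^3D$. There is a learner, using $(d+m)^{O(k)}$ operations per step and per evaluation of $\hat f_{t,i}$, with
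$$\frac1T\sum_{t=1}^T\sum_{i=1}^m\mathbb E\big(\hat f_{t,i}(x_{t,i})-\langle x_{t,i},\theta_t\rangle\big)^2\le C\ell^2 .$$

The extra ingredient is that the leverage scores of an exterior smoother telescope, as those of ridge regression do.

In the bandit version, an adaptive adversary assigns a covariate to each action in a finite set $\mathcal A$ at every step. The learner picks an action and receives its label as reward.

**Corollary 3.2 (Lifelong contextual bandits).** Under the conditions of Theorem 3.1, there is a learner using $|\mathcal A|(d+m)^{O(k)}$ operations per step whose expected regret, averaged over tasks, is $O(\ell\sqrt{|\mathcal A|m})$.

At the smallest admissible $T$, we have $\ell=O(k\log(dmR))$. The bound is therefore meaningful for tasks far shorter than $d$. The proofs are in Appendix D.

## 4 Related Work

### 4.1 Learning shared representations

Earlier guarantees fall into four groups. The first is statistical and assumes an optimization oracle. Du et al. (2021) treat regression, and Aliakbarpour et al. (2024) give a distribution-free theory for classification with $k+2$ examples per task.

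The second recovers the subspace efficiently under conditions on the designs and on task diversity (Tripuraneni et al., 2021; Collins et al., 2021; Thekumparampil et al., 2021; Ding et al., 2026; Cai et al., 2026). Two works allowing task-specific covariances are closest to our setting. Zhang et al. (2024) need a warm start and $\Omega(d)$ examples per task. Niu et al. (2024) need well-conditioned covariances, and place the cross-correlations $\mathbb E[yx]$ in the shared subspace. Under their assumptions, these methods use far fewer tasks than ours.

The third uses convex surrogates such as the trace norm (Pontil and Maurer, 2013; Bullins et al., 2019; Even and Massoulié, 2025). These are efficient for all $k$, but their error bounds scale polynomially with norm bounds and do not give the oracle risk. For missing data, Hazan et al. (2015) give an improper learner under a regularity condition on the observation patterns.

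The fourth concerns bandits. Yang et al. (2021) and Cella et al. (2023) assume stochastic contexts or special action sets. Hu et al. (2021) solve a nonconvex program, and Duong et al. (2024) maintain weights over a net of subspaces.

### 4.2 Lifting and rescaling

We use the technique of lifting parameters polynomially and then dropping the algebraic constraints on the lift. Yau et al. (2025) apply it to linear attention, where the lifted model is linear and least squares suffices. Our lifted model is a ratio, and the relaxation must also preserve the variance on each task.

That it does so is the Pauli bound on one-particle density matrices of fermions (Coleman, 1963), which we reprove in Lemma A.1(a). The determinant potential is related to the rescaled perceptron of Dunagan and Vempala (2004). Normalizing an update by the current hypothesis also appears in the Massart-noise algorithm of Chen et al. (2020). The predictor in Corollary 2.4 treats the missing label as zero, as do the forecasters studied by Forster and Warmuth (2002). Our lower bound uses the hidden-direction and quadrature method of Diakonikolas et al. (2017).

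## 5 Conclusion and Limitations

For every fixed rank, the oracle risk is attainable in polynomial time on arbitrary designs. The required number of tasks grows as $d^k$, both for our algorithm and for statistical query learners.

The learner is improper, and its running time is exponential in $k$. It needs a well-specified model with a common noise variance. The lower bound applies to statistical query algorithms and to nearly exact oracle risk. It leaves open whether risk $\sigma^2\operatorname{poly}(k,\log dR)$ is attainable in time polynomial in both $d$ and $k$.

## References

- Abbasi-Yadkori, Pál, Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.
- Aliakbarpour, Bairaktari, Brown, Smith, Srebro, Ullman. Metalearning with very few samples per task. COLT 2024.
- Bullins, Hazan, Kalai, Livni. Generalize across tasks: efficient algorithms for linear representation learning. ALT 2019.
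- Cai, Chakraborty, Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.
- Cella, Lounici, Pacreau, Pontil. Multi-task representation learning with stochastic linear bandits. AISTATS 2023.
- Chen, Koehler, Moitra, Yau. Classification under misspecification. NeurIPS 2020.
- Coleman. Structure of fermion density matrices. Reviews of Modern Physics, 1963.
- Collins, Hassani, Mokhtari, Shakkottai. Exploiting shared representations for personalized federated learning. ICML 2021.
- Diakonikolas, Kane, Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
- Ding, Du, Fang. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473, 2026.
- Du, Hu, Kakade, Lee, Lei. Few-shot learning via learning the representation, provably. ICLR 2021.
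- Dunagan, Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. STOC 2004.
- Duong, Wang, Zhang. Beyond task diversity: provable representation transfer for sequential multi-task linear bandits. NeurIPS 2024.
- Even, Massoulié. Meta-learning of shared linear representations beyond well-specified linear regression. arXiv:2501.18975, 2025.
- Feldman, Grigorescu, Reyzin, Vempala, Xiao. Statistical algorithms and a lower bound for detecting planted cliques. JACM, 2017.
- Forster, Warmuth. Relative expected instantaneous loss bounds. JCSS, 2002.
- Foster, Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML 2020.
- Hazan, Livni, Mansour. Classification with low rank and missing data. ICML 2015.
- Hu, Chen, Jin, Li, Wang. Near-optimal representation learning for linear bandits and linear RL. ICML 2021.
- Niu, Su, Xu, Yang. Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919, 2024.
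- Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. Combinatorica, 1996.
- Pontil, Maurer. Excess risk bounds for multitask learning with trace norm regularization. COLT 2013.
- Thekumparampil, Jain, Netrapalli, Oh. Sample efficient linear meta-learning by alternating minimization. arXiv:2105.08306, 2021.
- Tripuraneni, Jin, Jordan. Provable meta-learning of linear representations. ICML 2021.
- Yang, Hu, Lee, Du. Impact of representation learning in linear bandits. ICLR 2021.
- Yau, Akyürek, Mao, Tenenbaum, Jegelka, Andreas. Learning linear attention in polynomial time. NeurIPS 2025.
- Zhang, Toso, Anderson, Matni. Sample-efficient linear representation learning from non-IID non-isotropic data. ICLR 2024.

## Appendix A. Properties of Exterior Smoothers

The minor of $\operatorname{diag}(X,I_k)$ on the block $I_k$ equals one. Hence $A_X\ne0$, and $\langle A_X,M\rangle>0$ whenever $M\succ0$. If $X$ has no rows, then $A_X$ is a coordinate projection of rank one.

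**Lemma A.1.** Let $X\in\mathbb R^{m\times d}$.

**(a)** If $M\succeq0$, then $0\preceq\Gamma_X(M)\preceq\langle A_X,M\rangle I$ and $\operatorname{tr}\Gamma_X(M)\le k\langle A_X,M\rangle$. Consequently, $S\succeq0$ implies $0\preceq\mathcal L_X(S)\preceq(\operatorname{tr}S)A_X$.

**(b)** For each $B\in\mathbb R^{d\times k}$ there is $M_B\succeq0$, not depending on $X$, with $\operatorname{tr}M_B=\det(I+B^\top B)$, $\;\langle A_X,M_B\rangle\ge1$, and
$$P_{M_B}(X)=XB(I+B^\top X^\top XB)^{-1}B^\top X^\top .$$
If $\mu=XBc$, then $\mu^\top(I-P_{M_B}(X))\mu\le\|c\|^2$.

**(c)** $\operatorname{tr}A_X\le D\max(1,\|X\|)^{2k}$.

**(d)** For a permutation matrix $O$, we have $P_M(OX)=OP_M(X)O^\top$. If $X'$ is $X$ without its last row, then
$$1-P_M(X)_{mm}=\langle A_{X'},M\rangle/\langle A_X,M\rangle .$$

*Proof.* Identify vectors indexed by $k$-subsets with elements of $\Lambda^k\mathbb R^{m+k}$. Then $\iota_u=\sum_iu_i\iota_i$ is the adjoint of exterior multiplication by $u$. For any orthonormal basis $(f_i)$, the wedges $f_S$ form an orthonormal basis, and $w=\sum_Sw_Sf_S$ satisfies
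$$\|\iota_{f_i}w\|^2=\sum_{S\ni i}w_S^2. \tag{2}$$
For $M=vv^\top$ and $w=K_Xv$, the definitions give
$$\langle A_X,M\rangle=\|w\|^2,\qquad u^\top\Gamma_X(M)u=\|\iota_{(u,0)}w\|^2 .$$
By linearity in $M$, it suffices to prove (a), and (d) with denominators cleared, for such rank-one matrices.

(a) Taking $f_1$ parallel to $(u,0)$ in (2) gives $\|\iota_{(u,0)}w\|^2\le\|u\|^2\|w\|^2$. Summing (2) over the standard basis gives $k\|w\|^2$, which bounds the trace. The claim about $\mathcal L_X$ follows from (1).

(b) Let $v$ be the vector of maximal minors of the stacked matrix $[B;I_k]$, and let $M_B=vv^\top$. By Cauchy–Binet, $\|v\|^2=\det(I+B^\top B)$, and $w$ is the wedge of the columns of $Z=[XB;I_k]$. Thus $\|w\|^2=\det Z^\top Z\ge1$.

Choose $f_1,\dots,f_k$ to span the columns of $Z$. Then $w=\pm\|w\|f_1\wedge\dots\wedge f_k$, so $\|\iota_uw\|^2=\|w\|^2\sum_{i\le k}\langle u,f_i\rangle^2$. Hence $P_{M_B}(X)$ is the upper left block of the projection $Z(Z^\top Z)^{-1}Z^\top$, as claimed. Finally, $\mu^\top(I-P_{M_B}(X))\mu$ is the squared distance from $(\mu,0)$ to the column space of $Z$. This is at most $\|(\mu,0)-Zc\|^2=\|c\|^2$.

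(c) The singular values of $K_X$ are products of $k$ singular values of $\operatorname{diag}(X,I_k)$.

(d) Permuting rows acts on $w$ by the induced isometry, and $\|\iota_{Ou}Ow\|=\|\iota_uw\|$. Also, by (2),
$$\|w\|^2-\|\iota_mw\|^2=\sum_{S\not\ni m}w_S^2=\|K_{X'}v\|^2. \qquad∎$$

## Appendix B. Proof of the Main Theorem

### B.1 The potential

**Lemma B.1.** Let $Q_1=I_D$ and $Q_{t+1}=Q_t+I+E_t-F_t$ for $t\le T$, where $E_t,F_t\succeq0$ are random. Put $e_t=\langle E_t,Q_t^{-1}\rangle$ and $f_t=\langle F_t,Q_t^{-1}\rangle$, and assume $f_t\le\frac12$. Suppose a fixed matrix $M^\circ\succeq\rho I\succ0$ satisfies
$$\mathbb E\big[\langle E_t-F_t,M^\circ\rangle\mid\text{past}\big]\le\langle Q_t,M^\circ\rangle/T. \tag{3}$$
Let $\Lambda=\log(6T\operatorname{tr}M^\circ/\rho)$. Then:

1. $Q_t\succeq I$ and $\log\det Q_{t+1}-\log\det Q_t\ge\log(1+e_t)+\log(1-f_t)$. This part does not need (3).
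2. $\mathbb E\log\operatorname{tr}Q_t\le\Lambda$ for $t\le T+1$, and $\Pr[\max_t\log\operatorname{tr}Q_t>\Lambda+\log(1/\delta)]\le\delta$.
3. $\sum_t\mathbb E[\log(1+e_t)+\log(1-f_t)]\le D\Lambda$.

*Proof.* The eigenvalues of $Q_t^{-1/2}F_tQ_t^{-1/2}$ are nonnegative and sum to $f_t$. So $Q'=Q_t-F_t$ is positive definite, and $\det Q'\ge(1-f_t)\det Q_t$. Since $Q'^{-1}\succeq Q_t^{-1}$, we similarly have $\det(Q'+E_t)\ge(1+e_t)\det Q'$. Adding $I$ proves part 1.

By (3), the process
$$(1+1/T)^{1-t}\big(\langle Q_t,M^\circ\rangle+T\operatorname{tr}M^\circ\big)$$
is a nonnegative supermartingale starting at $(T+1)\operatorname{tr}M^\circ$. We have $\rho\operatorname{tr}Q_t\le\langle Q_t,M^\circ\rangle$ and $(1+1/T)^T(T+1)\le6T$. Jensen's inequality and the maximal inequality for nonnegative supermartingales give part 2. Part 3 follows from $\log\det Q\le D\log\operatorname{tr}Q$. ∎

To verify (3), we will use $M^\circ\preceq\langle Q,M^\circ\rangle Q^{-1}$, which gives
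$$\langle A,M^\circ\rangle/\langle A,Q^{-1}\rangle\le\langle Q,M^\circ\rangle\qquad\text{for nonzero }A\succeq0. \tag{4}$$

### B.2 One task

Rescale so that $\sigma=1$. Put $\eta=\epsilon/25$ and $V=\kappa m^2\ge m^2$, so that $H=120V/\eta\ge120m$. Define
$$\phi(r)=H\log\big(1+\min(r,H)/H\big).$$
On $[0,\infty)$ this function is nondecreasing, concave and $1$-Lipschitz, and $r-r^2/(2H)\le\phi(r)\le\min(r,H)$.

**Lemma B.2.** Fix $\mu$ and a matrix $0\preceq P\preceq I$ with $\operatorname{tr}P\le k$. Let $y=\mu+\xi$, with $\xi$ as in Definition 2.1. Put $L=I-P$ and
$$r=y^\top Ly,\qquad b=\mu^\top L\mu,\qquad \bar b=\min(b,H/8),\qquad g=\phi(r)+H\log(1-\operatorname{tr}L/H).$$
Let $\hat\mu=Py$ if $r\le H$, and $\hat\mu=y$ otherwise. Then
$$\bar b/4-\eta/8\le\mathbb Eg\le b,\qquad \mathbb E\|\hat\mu-\mu\|^2\le k+24\bar b+\eta .$$

*Proof.* We have
$$\mathbb Er=b+\operatorname{tr}L,\qquad r\le2b+2\|\xi\|^2,\qquad b\le2r+2\|\xi\|^2,$$
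$$-\operatorname{tr}L-m^2/H\le H\log(1-\operatorname{tr}L/H)\le-\operatorname{tr}L .$$
In particular, $\mathbb Eg\le b$.

*Case $b\le H/8$.* Since $\mathbb Er^2\le8b^2+8V$,
$$\mathbb Eg\ge b-4b^2/H-5V/H\ge b/2-\eta/8 .$$
The event $r>H$ forces $\|\xi\|^2>H/4$. Using $P^2\preceq P$ and $L^2\preceq L$,
$$\mathbb E\|\hat\mu-\mu\|^2\le\mathbb E\|P\xi-L\mu\|^2+\mathbb E\big[\|\xi\|^2\mathbf 1\{r>H\}\big]\le k+b+4V/H .$$

*Case $b>H/8$.* Now $r+\|\xi\|^2>H/16$. Thus $\phi(r)\ge\phi(H/16)-\|\xi\|^2\ge H/17-\|\xi\|^2$, and
$$\mathbb Eg\ge H/17-2m-V/H\ge H/32-\eta/8=\bar b/4-\eta/8 .$$
Since $\|Ly\|^2\le r$, we always have $\|\hat\mu-y\|^2\le H$. The risk is therefore at most $2H+2m\le3H=24\bar b$. ∎

### B.3 Proof of Theorem 2.3

Write $A_t=A_{X_t}$ and $a_t=\langle A_t,M_t\rangle$. The update has the form in Lemma B.1, with
$$E_t=\mathcal L_{X_t}(y_ty_t^\top)/(Ha_t),\qquad F_t=\mathcal L_{X_t}(I)/(Ha_t).$$
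Both are positive semidefinite by Lemma A.1(a). By (1), $e_t=r_t/H$ and $f_t=\operatorname{tr}(I-P_t)/H\le\frac12$.

Let $B$ be an orthonormal basis of $U$ multiplied by $R\sqrt{2T}$. Then $\theta_t=Bc_t$ with $\|c_t\|^2\le1/(2T)$. Set
$$M^\circ=M_B+\rho I,\qquad \rho=\big(2TDR^{2k+4}\big)^{-1}.$$
Conditionally on the past and on $(X_t,\theta_t)$, the mean of $y_ty_t^\top-I$ is $\mu_t\mu_t^\top$. Lemma A.1(a)–(c) gives
$$\langle\mathcal L_{X_t}(\mu_t\mu_t^\top),M^\circ\rangle\le\frac{\langle A_t,M_B\rangle}{2T}+\rho R^4\cdot DR^{2k}\le\frac{\langle A_t,M^\circ\rangle}{T}.$$
Dividing by $Ha_t$ and applying (4) proves (3). Since $\operatorname{tr}M^\circ=(1+2TR^2)^k+\rho D$, we have $\Lambda=O(k\log(dRT))$.

The matrix $P_t$ is determined before $\xi_t$ is drawn, so Lemma B.2 applies conditionally in each round. Lemma B.1 gives $\sum_t\mathbb Eg_t\le HD\Lambda$. The hypothesis on $T$ ensures $T\ge8HD\Lambda/\eta$, and therefore
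$$\frac1T\sum_t\mathbb E\bar b_t\le\frac{4HD\Lambda}{T}+\frac\eta2\le\eta. \tag{5}$$
By Lemma B.2, the average risk is at most $k+25\eta=k+\epsilon$.

Each round consists of computing minors and doing linear algebra on matrices of size $(d+m)^{O(k)}$, which gives the operation count. ∎

*Precision.* Lemma B.1 remains valid, with $\Lambda$ increased by $\log2$, if the added $I$ is replaced by any matrix between $I$ and $2I$. We may therefore add $\frac32I$ and round the entries of $Q_{t+1}$ to multiples of $1/(2D)$. By part 2, these entries have polynomially many bits with high probability.

### B.4 Proof of Corollary 2.4

Again take $\sigma=1\le Y$. Condition on the past and on $(X_t,\theta_t)$, drop the index $t$, and put $h=P_{mm}$. Before clipping, the mean squared error is
$$\big((L\mu)_m+h\mu_m\big)^2+\sum_{j<m}P_{mj}^2\le(\sqrt b+hY)^2+h(1-h)\le Y^2h+b+2Y\sqrt b .$$
Clipping does not increase the error, and it bounds the error by $4Y^2$. Use the first bound when $b\le1$ and the second when $b>1$. In both cases the error is at most $Y^2(h+4\sqrt{\bar b})$.

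The rows are exchangeable, so Lemma A.1(a) and (d) give $\mathbb Eh\le k/m$. By (5) and Jensen's inequality, the average of $4\,\mathbb E\sqrt{\bar b_t}$ is at most $4\sqrt\eta\le\sqrt\epsilon$. ∎

## Appendix C. Proofs from the Optimality Section

### C.1 Proof of Theorem 2.5

In this proof, implicit constants may depend on $k$.

**The instances.** Let $N=\lfloor d/k\rfloor-1$ and $\zeta=N^{-k}$. Identify $\mu\in\mathbb R^{k+1}$ with the polynomial $\mu(u)=\sum_{i=0}^k\mu_iu^i$. The monic Hermite polynomial $\mathrm{He}_k$ has simple real roots $s_1,\dots,s_k$. Its quadrature weights $w_j>0$ satisfy
$$\sum_jw_jp(s_j)=\mathbb E_{G\sim\mathcal N(0,1)}\,p(G)\qquad\text{whenever }\deg p\le2k-1 .$$

Draw $\mu$ uniformly from the cube of half-side $\zeta$ centered at $\mathrm{He}_k$. For large $N$, the implicit function theorem gives real roots $s_j(\mu)=s_j+O(\zeta)$. Independently draw $\xi\sim\mathcal N(0,I_{k+1})$. Put $\omega=(\mu,\xi)$ and $y=\mu+\sigma\xi$, where $\sigma=\zeta/J$ for a constant $J$ chosen below.

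For a unit vector $z\in\mathbb R^N$, define a law $\mathbb P_z$ of $(x,\omega)$ as follows. Given $\omega$, set $s=s_j(\mu)$ with probability $w_j$, and draw $x\sim\mathcal N(sz,I-zz^\top)$. Under the reference law $\mathbb P_0$, the vector $x\sim\mathcal N(0,I)$ is independent of $\omega$.

Write $\theta=(c_i,v_i)_{i=0}^{k-1}$ with $c_i\in\mathbb R$ and $v_i\in\mathbb R^N$, padding with unused coordinates to reach dimension $d$. With the conventions $c_{-1}=0$ and $v_k=0$, define
$$(X\theta)_i=c_{i-1}-\langle x,v_i\rangle\quad(0\le i\le k),\qquad U_z=\{\theta:\ v_i=c_iz\text{ for all }i\},$$
where the unused coordinates vanish on $U_z$. For $\theta\in U_z$, the vector $X\theta$ represents the polynomial $(u-\langle x,z\rangle)\sum_ic_iu^i$. Under $\mathbb P_z$, the number $\langle x,z\rangle=s$ is a root of $\mu$. Hence $\mu=X\theta$ for some $\theta\in U_z$ of norm $O(1)$, and $\xi$ is independent of $(X,\theta)$.

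If $\|x\|>N$, replace the task by $X=0$, $\theta=0$, $y=\sigma\xi$. Definition 2.1 now holds with $R=O(N^k)$. The observed task is a function of $(x,\omega)$ that does not depend on $z$.

**Step 1: risk under the reference law.** Fix a constant $W$ with $\mathbb E\min(\|\xi\|^2,W)\ge k+0.9$. By Anderson's inequality, shifting a centered Gaussian cannot increase the probability of a centered ball. So the same lower bound holds with $\xi-a$ in place of $\xi$, for every vector $a$.

Fix $x$ and an estimator $\hat\mu$. Then $(\hat\mu-\mu)/\sigma=\xi-a(y)$, where $a(y)=(y-\hat\mu)/\sigma$. Under $\mathbb P_0$, the pair consisting of $y'=(y-\mathrm{He}_k)/\sigma$ and $\xi$ has density $(2J)^{-k-1}\mathbf 1\{\|y'-\xi\|_\infty\le J\}$ times the Gaussian density of $\xi$. Restricting the integral to $\|y'\|_\infty\le J-\sqrt J$ and $\|\xi\|_\infty\le\sqrt J$ gives
$$\mathbb E\min\big(\|\xi-a(y)\|^2,W\big)\ge(1-J^{-1/2})^{k+1}\big(k+0.9-W\Pr[\|\xi\|_\infty>\sqrt J]\big).$$
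Choose $J$ so that the right side is at least $k+0.8$. For large $N$, the function
$$F_{\hat\mu}(x,\omega)=\mathbf 1\{\|x\|\le N\}\min\big(\|\hat\mu-\mu\|^2/\sigma^2,W\big)/W\in[0,1]$$
then satisfies $W\,\mathbb E_0F_{\hat\mu}\ge k+\frac34$. The risk of $\hat\mu$ on instance $z$ is at least $\sigma^2W\,\mathbb E_zF_{\hat\mu}$.

**Step 2: each function detects few directions.** Let $h_j$ be the orthonormal Hermite polynomials, and put $\alpha_j=\mathbb E\big[\mathbb E[h_j(s)\mid\omega]^2\big]$. Cramér's bound $|h_j(s)|\le2e^{s^2/4}$ gives $\alpha_j=O(1)$ uniformly in $j$. Quadrature gives $\alpha_j=O(\zeta^2)$ for $1\le j\le2k-1$.

For $0<\lambda<1$, let $\mathbb P_z^\lambda$ be obtained from $\mathbb P_z$ by replacing $x$ with $\lambda x+\sqrt{1-\lambda^2}\,G$, where $G$ is an independent standard Gaussian vector. By Mehler's formula, its density with respect to $\mathbb P_0$ is
$$1+\sum_{j\ge1}\lambda^j\,\mathbb E[h_j(s)\mid\omega]\,h_j(\langle z,x\rangle).$$

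Let $S$ be a subset of the sphere of uniform measure at least $\pi_0=1/(8(q+1))$. Let $\mathbb P_S$ and $\mathbb P_S^\lambda$ be the averages over $z\in S$. Recall that $\mathbb E_0[h_i(\langle z,x\rangle)h_j(\langle z',x\rangle)]=\delta_{ij}\tau^j$, where $\tau=\langle z,z'\rangle$. Hence
$$\chi^2(\mathbb P_S^\lambda\,\|\,\mathbb P_0)\le\mathbb E_{z,z'\in S}\sum_{j\ge1}\alpha_j|\tau|^j=O\Big(\zeta^2+\mathbb E_{z,z'\in S}\frac{|\tau|^{2k}}{1-|\tau|}\Big).$$

Put $\tau_0^2=4\log(N^{k+1}/\pi_0)/N$. For large $d$, taking $c_k$ small makes $\tau_0$ smaller than any prescribed constant. In particular, we may assume $\tau_0\le\frac12$.

Pairs with $|\tau|\le\tau_0$ contribute at most $2\tau_0^{2k}$ to the last expectation. For fixed $z$ and $z'$ uniform on the sphere, $\tau$ has density at most $\sqrt N(1-\tau^2)^{(N-3)/2}$. For $N\ge10$, the other pairs therefore contribute at most
$$4\sqrt N\,\pi_0^{-1}e^{-\tau_0^2N/4}\le4N^{-k}.$$
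So the divergence is at most some $\chi_0^2=O(\tau_0^{2k})$, uniformly in $\lambda$ and $S$.

Apply Cauchy–Schwarz and let $\lambda\to1$. For bounded continuous $f$, we obtain
$$|\mathbb E_Sf-\mathbb E_0f|\le\chi_0\sqrt{\operatorname{Var}_0f}. \tag{6}$$
Such functions are dense in $L^2(\mathbb P_S+\mathbb P_0)$, so (6) holds for all bounded measurable $f$.

Call $z$ *exceptional* for $f$ if $|\mathbb E_zf-\mathbb E_0f|>\chi_0\sqrt{\operatorname{Var}_0f}$. Applying (6) to the exceptional directions of each sign shows that their total measure is less than $2\pi_0$.

**Step 3: answering the queries.** Suppose $n\le1/(2\chi_0^2)$. Let $f$ take values in $[0,1]$, and let $z$ not be exceptional for $f$. Write $p=\mathbb E_zf$ and $\Delta=|p-\mathbb E_0f|$. Then $\Delta^2\le\chi_0^2\big(p(1-p)+\Delta\big)$, so
$$\Delta\le\max\Big\{2\chi_0^2,\sqrt{2\chi_0^2\,p(1-p)}\Big\}.$$
Thus $\mathbb E_0f$ is a valid answer of $\mathrm{VSTAT}(n)$. Let the oracle return this answer whenever it is valid.

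Fix the learner's coins, and consider the run in which every answer is $\mathbb E_0f$. This run determines $q$ queries and an output $\hat\mu$. At least $3/4$ of the directions are exceptional neither for these queries nor for $F_{\hat\mu}$. On those instances the learner outputs $\hat\mu$, whose risk is at least $\sigma^2(k+\frac34-W\chi_0)$. This exceeds $\sigma^2(k+\frac12)$ when $c_k$ is small.

Averaging over the coins, the learner fails on some instance with probability at least $3/4$. Hence a successful learner has $n>1/(2\chi_0^2)=\Omega\big((d/\log(qd))^k\big)$. ∎

### C.2 Proof of Proposition 2.6

Use the notation of Appendix B.2. Take a $(\sqrt\eta/R^2)$-net, in operator norm, of the $d\times k$ matrices of norm at most one. Its size has logarithm $O(dk\log(R/\eta))$. In round $t$, an element $B$ proposes the projection onto the column space of $X_tB$, and incurs the loss $g\in[-H,H]$ of Lemma B.2.

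The element nearest an orthonormal basis of $U$ has $b\le\eta$ in every round, so its expected loss is at most $\eta$. Sample an element in each round by exponential weights. The expected regret is $O\big(H\sqrt{Tdk\log(R/\eta)}\big)$. Thus the average expected loss is at most $2\eta$ once $T\ge CH^2dk\log(R/\eta)/\eta^2$. Lemma B.2 then gives average risk $k+O(\eta)$, and rescaling $\eta$ finishes the proof. ∎

## Appendix D. Proofs for Adaptive Data

### D.1 Proof of Theorem 3.1

**The learner.** Start with $Q_1=I$. During task $t$, keep $M=Q_t^{-1}$ fixed. We drop the index $t$. Let $X_i$ consist of the first $i$ covariates, and let $y$ denote the first $i$ labels. Put $A_i=A_{X_i}$ and $a_i=\langle A_i,M\rangle$.

For a smoother $P$ on $X_i$ with $P_{ii}<1$, define
$$f(P)=\frac{\sum_{j<i}P_{ij}y_j}{1-P_{ii}},\qquad\text{so that}\qquad((I-P)y)_i=(1-P_{ii})(y_i-f(P)).$$
Let $P^i=P_M(X_i)$. Lemma A.1(d) gives $1-P^i_{ii}=a_{i-1}/a_i>0$. The prediction $\hat f$ is $f(P^i)$ clipped to $[-1,1]$. It is a function of $x_i$ that is determined before step $i$.

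Set
$$\gamma=2+2k\log(1+mR^4)+4\log(mT),\qquad W=4\sqrt m+5+\gamma,\qquad H=3m^2W^2 .$$
After seeing $y_i$, form the affine function
$$g_i(P)=2(y_i-\hat f)\,((I-P)y)_i-\big((y_i-\hat f)^2+\sigma^2\big)(1-P_{ii})-\gamma P_{ii}.$$
We have $|g_i(P)|\le W$ for $0\preceq P\preceq I$. Since $g_i$ is affine, (1) gives a symmetric matrix $G_i$ with
$$\langle G_i,M'\rangle=\langle A_i,M'\rangle\,g_i(P_{M'}(X_i)).$$
Lemma A.1(a) implies $-WA_i\preceq G_i\preceq WA_i$. At the end of the task, update
$$Q_{t+1}=Q_t+I+\frac1H\sum_{i=1}^m\frac{G_i}{a_i}.$$

**The conditional mean of $g_i$.** Let $\mathbb E_i$ condition on everything before $y_i$, and let $\mu_i=\langle x_i,\theta_t\rangle\in[-1,1]$. For $P$ determined before $y_i$,
$$\mathbb E_ig_i(P)=(1-P_{ii})\big[2(\mu_i-\hat f)(\mu_i-f(P))-(\mu_i-\hat f)^2\big]-\gamma P_{ii}. \tag{7}$$
The clipped value $\hat f$ lies between $\mu_i$ and $f(P^i)$, and $(\mu_i-\hat f)^2\le4$. Therefore
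$$\mathbb E_ig_i(P^i)\ge(\mu_i-\hat f)^2-(\gamma+4)P^i_{ii}. \tag{8}$$

**The comparator.** Let $B$ be an orthonormal basis of $U$ multiplied by $R$, so that $\theta_t=Bc$ with $\|c\|\le1$. Put
$$z_j=B^\top x_j,\qquad \Sigma=I+\sum_{j<i}z_jz_j^\top,\qquad \hat c=\Sigma^{-1}\sum_{j<i}z_jy_j,\qquad v=z_i^\top\Sigma^{-1}z_i .$$
For $P^*=P_{M_B}(X_i)$, Lemma A.1(b) and the Sherman–Morrison formula give $f(P^*)=\langle z_i,\hat c\rangle$ and $P^*_{ii}=v/(1+v)$.

The noise is conditionally $1$-sub-Gaussian because the labels lie in $[-1,1]$. Theorem 2 of Abbasi-Yadkori et al. (2011) then states that, with probability at least $1-\delta$, simultaneously for all $i$,
$$\|\Sigma^{1/2}(\hat c-c)\|\le1+\sqrt{\log\det\Sigma+2\log(1/\delta)} .$$
Call a step *good* if $(\mu_i-f(P^*))^2\le\gamma v$. Taking $\delta=1/(mT)$ shows that all steps of all tasks are good with probability at least $1-1/m$. The bracket in (7) is at most $(\mu_i-f(P))^2$. Hence $\mathbb E_ig_i(P^*)\le0$ at every good step.

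Whether a step is good is determined before $y_i$. For the analysis, replace $g_i$ and $G_i$ by zero at all other steps. The modified run differs from the real one with probability at most $1/m$, which contributes at most $4$ to the average error per task. It remains to bound the error on the good steps of the modified run.

**Applying the potential.** In Lemma B.1, take
$$E_t=\frac1H\sum_i\frac{G_i+WA_i}{a_i},\qquad F_t=\frac WH\sum_i\frac{A_i}{a_i},$$
and $M^\circ=M_B+\rho I$ with $\rho^{-1}=TWD(mR^2)^k$. By Lemma A.1(b) and (c),
$$\mathbb E_i\langle G_i,M^\circ\rangle\le\rho W\operatorname{tr}A_i\le\langle A_i,M^\circ\rangle/T .$$
Together with (4) and $m\le H$, this proves (3), with $\Lambda=O(\ell)$.

We have $f_t=mW/H\le\frac12$, $\;0\le e_t\le2mW/H$, and $H(e_t-f_t)=\sum_ig_i(P^i)$. Thus
$$H[\log(1+e_t)+\log(1-f_t)]\ge H\big(e_t-f_t-e_t^2/2-f_t^2\big)\ge\sum_ig_i(P^i)-1 .$$
The hypothesis gives $T\ge HD\Lambda$. By Lemma B.1, the average over tasks of $\mathbb E\sum_ig_i(P^i)$ is at most $2$.

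Finally, $I/\operatorname{tr}Q_t\preceq M\preceq I$, so the leverages satisfy
$$\sum_iP^i_{ii}\le\sum_i\log\frac{a_i}{a_{i-1}}=\log\frac{a_m}{a_0}\le\log\big(D(mR^2)^k\operatorname{tr}Q_t\big).$$
By Lemma B.1, the right side has expectation $O(\ell)$. Summing (8) over the good steps bounds the average error by $2+(\gamma+4)\,O(\ell)=O(\ell^2)$. ∎

### D.2 Proof of Corollary 3.2

We use inverse-gap weighting (Foster and Rakhlin, 2020, Lemma 3). Given $\lambda>0$ and $\hat f\in[-1,1]^{\mathcal A}$, it constructs an explicit distribution $p$ on $\mathcal A$ such that every $f\in[-1,1]^{\mathcal A}$ satisfies
$$\mathbb E_{a\sim p}\big[\max f-f_a\big]\le\frac{2|\mathcal A|}\lambda+\frac\lambda4\,\mathbb E_{a\sim p}(\hat f_a-f_a)^2 .$$
At each step, apply this to the predictions of Theorem 3.1, sample an action from $p$, and pass its covariate and reward to the learner. The average regret per task is at most $2|\mathcal A|m/\lambda+C\lambda\ell^2/4$. Take $\lambda=\sqrt{|\mathcal A|m}/\ell$. ∎

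## Appendix E. Unknown Noise Level

**Proposition E.1.** Suppose the learner knows $R$, $T$ and a number $\sigma_0$ with $\sigma_0\le\sigma\le R\sigma_0$. Then the conclusion of Theorem 2.3 can be attained without knowing $\sigma$, if the requirement on $T$ is multiplied by $O(m\log R/\epsilon)$.

*Proof.* Use the notation of Appendix B, and put
$$\nu=\eta/m,\qquad \delta=\eta/(3HR^2),\qquad \Lambda'=D(\Lambda+\log(1/\delta)).$$
Run Algorithm 1 with a guess $s$ in place of $\sigma^2$, starting from $s=\sigma_0^2$. Whenever $\log\det Q>\Lambda'$, end the current epoch, reset $Q=I$, and replace $s$ by $\min\{(1+\nu)s,R^2\sigma_0^2\}$. For the analysis, rescale so that $\sigma=1$.

The first epoch with $s\ge1$ has $s\le1+\nu$. In it, $\mathbb E[yy^\top/s-I]\preceq\mu\mu^\top$ conditionally, so (3) holds as before. By Lemma B.1, this epoch ends with probability at most $\delta$. Every later round has conditional risk at most $2Hs+2m\le3HR^2$. These rounds therefore add at most $\eta$ to the average risk.

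Call the other rounds *regular*. They form $O(m\log R/\eta)$ epochs. With $r=y^\top Ly$, define
$$g(s)=\phi(r/s)+H\log(1-\operatorname{tr}L/H).$$
By part 1 of Lemma B.1, the values $g(s)$ in an epoch sum to at most $H\Lambda'$ before its last round. The last round adds at most $H$. With the enlarged $T$, their total over regular rounds is at most $\eta T$.

It now suffices to bound the conditional risk of a regular round by $k+\eta+C(\mathbb Eg(s)+3\eta)$.

If $s\le1$, then $g(s)\ge g(1)$. If $1\le s\le1+\nu$, concavity of $\phi$ gives $s\,g(s)\ge g(1)-2\eta$. In both cases, Lemma B.2 yields
$$\bar b\le8(\mathbb Eg(s)+3\eta).$$
If $b>H/8$, the risk is at most $2Hs+2m\le40\bar b$. If $b\le H/8$, it is at most $k+b+\mathbb E[\|\xi\|^2\mathbf 1\{r>Hs\}]$. We split the last term according to two events.

- The event $r>H/2$ forces $\|\xi\|^2>H/8$, so it contributes at most $8V/H$.
- The event $Hs<r\le H/2$ is possible only when $s<1$. On it, $g(s)-g(1)\ge H\log(4/3)\ge H/4$. Using $\|\xi\|^2\le H+\|\xi\|^4/H$, it contributes at most $4\,\mathbb E[g(s)-g(1)]+V/H$.

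Since $\mathbb Eg(1)\ge-\eta/8$, the required bound follows. The average risk is $k+O(\eta)$, and rescaling $\eta$ completes the proof. ∎
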